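# REGULARITY FROM THE MINKOWSKI CONTENT AND OPTIMAL ESTIMATION OF BOUNDARY LENGTH: PLANAR SETS WITH STANDARD COMPLEMENT AND FINITELY MANY HOLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider compact planar sets whose complement is standard and has finitely many connected components. For such sets, a rate of convergence in the definition of the one-sided Minkowski content forces the boundary to be regular. If the error at distance $\varepsilon$ is $O(\varepsilon)$, the normal has one third of a derivative in mean square, and this exponent is sharp. We deduce that, with uniform and sufficiently large constants in these hypotheses, the minimax rate for estimating the boundary length from $n$ labelled uniform points is $n^{-32/91}$. The rate previously available was about $n^{-1/4}$. We also find the exact rate when the error is $O(\varepsilon^s)$, $0<s<1$. In the linear case we obtain asymptotic normality at rates arbitrarily close to $n^{2/7}$.

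*Keywords:* Minkowski content; nonparametric set estimation; minimax rate; parallel set

2020 Mathematics Subject Classification: Primary 62G05; 60D05; Secondary 28A75

## 1. Introduction

The boundary length of a compact set $G\subset(0,1)^2$ can be defined by measuring thin strips. Let $\Gamma$ be the boundary of $G$, let $G^c=[0,1]^2\setminus G$, and let $\mu$ be Lebesgue measure. Write $B(A,\varepsilon)$ for the union of the closed discs $B(x,\varepsilon)$, $x\in A$. The one-sided Minkowski content of $G$ is

$$L_0=\lim_{\varepsilon\to0}L(\varepsilon),\qquad L(\varepsilon)=\frac{\mu(B(G^c,\varepsilon)\cap G)}{\varepsilon}.$$

Armendáriz, Cuevas and Fraiman [3], continuing [5], estimated $L_0$ in any dimension $d$ from random points inside and outside $G$. Their main assumptions are that $G^c$ is standard and that

$$|L(\varepsilon)-L_0|=O(\varepsilon).\tag{1}$$

They proved asymptotic normality at rates approaching $n^{1/(2d)}$, and expected that no substantial improvement is possible without further regularity assumptions.

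Condition (1) concerns a single function of one variable and makes no mention of tangents. We show that it is nevertheless a smoothness condition for planar sets with standard complement and finitely many holes. This is a natural setting for the two-dimensional images that motivate [3]. For such sets, (1) implies that the mean square oscillation of the normal at scale $r$ is $O(r^{2/3})$. We use this to determine the minimax rate, which is $n^{-32/91}$, with no logarithmic factor. Thus a purely topological restriction is enough to improve on $n^{-1/4}$.

Faster rates are known under rolling-ball or smoothness conditions [2, 8, 13, 16], and consistency is known for very general sets [8, 11]. Expansions of the parallel area are usually deduced from regularity, as in Federer's formula [7]. The closest converse we know is that of Heveling, Hug and Last [10]: a compact planar set is convex if its parallel area is a polynomial on $[0,\infty)$. Our hypothesis is only asymptotic.

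The exponent $1/3$ also appears in Onsager's conjecture [4] and in the interior regularity of the eikonal equation [9]. The reason is similar: parallel curves lose length at a rate that is cubic in their corner angles. We do not use those results.

The geometric proof builds on a concavity property due to Sz.-Nagy [17], on Edelsbrunner's decomposition of a union of discs [6], and on a one-sided variant of the flatness numbers of Jones [12]. The estimator combines the graph cut of [8] with a nonlocal calibration (compare [15]) and with sample splitting. The lower bound uses the logarithmic barrier of convex optimization [14].

Section 2 contains the model, the estimators and the hypotheses. The results are stated and discussed in Section 3 and proved in Section 4.

## 2. Model and hypotheses

### 2.1. Sampling model and estimators

We observe independent points $Z_1,\dots,Z_n$, uniform on $[0,1]^2$, with labels $\delta_i=u(Z_i)$, where $u=\mathbf 1_G$. This is the model M1 of [3]. Fix $s\in(0,1]$ and put

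$$\alpha=\frac{s}{2+s},\qquad \gamma=\frac{8\alpha(1+\alpha)}{(2+\alpha)(3+4\alpha)}=\frac{16s(1+s)}{(4+3s)(6+7s)}.$$

Condition (1) corresponds to $s=1$, $\alpha=1/3$ and $\gamma=32/91$.

Given a scale $r>0$ and $z\in r\mathbb Z^2$, let

$$B_z=B(z,4r),\qquad \varphi_z(x)=\prod_{i=1}^2\big(1-|x_i-z_i|/r\big)_+ .$$

The functions $\varphi_z$ sum to one. Let $k_h(v)=\frac34h^{-3}\mathbf 1\{|v|\le h\}$, so that $\int k_h(v)|v\cdot e|\,dv=1$ for every unit vector $e$. The graph cut estimator of [8] is

$$\tilde L_n=\frac1{n(n-1)}\sum_{i\ne j}k_h(Z_i-Z_j)|\delta_i-\delta_j|.$$

Our main estimator has the same mean as the graph cut and a smaller variance. It uses two scales,

$$R=n^{-1/(2+\alpha)},\qquad h=R^{(4+4\alpha)/(3+4\alpha)},\qquad\text{so that }h^{2\alpha}=n^{-\gamma}.\tag{2}$$

Split the sample into two halves. Take $r=R$ and consider those $z$ with $B_z\subset[0,1]^2$. Let $\hat e_z$ be a unit vector $e$ minimizing $\max_i e\cdot(Z_i-z)$, where $Z_i$ runs over the points of the first half in $B_z\setminus G$. Let $\hat c_z$ be the minimum, and set

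$$\hat\Pi_z=\{x:\hat e_z\cdot(x-z)\le\hat c_z\},\qquad \hat u_z=1-\mathbf 1_{\hat\Pi_z}.$$

If there is no such point, $\hat\Pi_z$ is empty and $\hat e_z$ is arbitrary. Thus $\hat\Pi_z$ estimates $G^c$ near $z$. Define

$$w_z(x,y)=\varphi_z\Big(\frac{x+y}2\Big)k_h(y-x)\mathbf 1\{\hat e_z\cdot(y-x)>0\},\qquad \psi_z(y)=2\int\big(w_z(x,y)-w_z(y,x)\big)dx.\tag{3}$$

With $i,j$ running over the second half, of size $n'$, let

$$\hat L_n=\sum_z\Big[\int\psi_z\hat u_z+\frac1{n'}\sum_i\psi_z(Z_i)\big(\delta_i-\hat u_z(Z_i)\big)\Big]+\frac4{n'(n'-1)}\sum_{i\ne j}\sum_zw_z(Z_i,Z_j)\,\delta_i(1-\delta_j).\tag{4}$$

The last term counts only the close pairs whose labels contradict the estimated orientation of the boundary.

### 2.2. Hypotheses

For $M\ge3$, let $\mathcal G_s(M)$ be the class of compact sets $G\subset[1/M,1-1/M]^2$ with the following properties.

**(A1)** $\mu(B(x,\eta)\setminus G)\ge\eta^2/M$ for all $x\in\Gamma$ and $0<\eta\le1/M$.

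This is the standardness hypothesis (H1) of [3].

**(A2)** $L_0\le M$, and $|L(\varepsilon)-L_0|\le M\varepsilon^s$ for $0<\varepsilon\le1/M$.

For $s=1$ this is hypothesis (H3) of [3].

**(A3)** $G^c$ has at most $M$ connected components.

This is our only additional assumption, and every Jordan domain satisfies it. We do not assume that $\Gamma$ is rectifiable or that $G$ is connected.

## 3. Asymptotic results

We write $\mathcal H$ for one-dimensional Hausdorff measure. For a set of finite perimeter, $\partial^*G$ is the reduced boundary, $\nu$ is the inner unit normal, and the perimeter is $\mathcal H(\partial^*G)$; see [1]. The oscillation of the normal near $z\in r\mathbb Z^2$ is measured by

$$T_z=\min_{|e|=1}\int_{\partial^*G\cap B_z}(1-e\cdot\nu)\,d\mathcal H=\min_{|e|=1}\frac12\int_{\partial^*G\cap B_z}|\nu-e|^2\,d\mathcal H .$$

**Theorem 1.** *Every $G\in\mathcal G_s(M)$ has finite perimeter equal to $L_0$, and*

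$$\sum_{z\in r\mathbb Z^2}T_z\le C(s,M)\,r^{2\alpha},\qquad 0<r\le1.$$

*For large $M$, no larger exponent is valid on the whole class.*

**Theorem 2.** *For all large $n$,*

$$\sup_{G\in\mathcal G_s(M)}\mathrm E(\hat L_n-L_0)^2\le C(s,M)\,n^{-2\gamma}.$$

**Theorem 3.** *There are $M_0$ and $c>0$, depending only on $s$, such that for $M\ge M_0$ and all large $n$, every estimator $L_n^*$ satisfies*

$$\sup_{G\in\mathcal G_s(M)}\mathrm P\big(|L_n^*-L_0|\ge cn^{-\gamma}\big)\ge\tfrac14 .$$

*The supremum may be restricted to the smooth Jordan domains in the class.*

Theorem 1 also extends to our class the planar central limit theorem of [8], which was proved there for smooth boundaries.

**Corollary 1.** *Let $G\in\mathcal G_1(M)$ with $L_0>0$. If $nh^2\to\infty$ and $nh^{7/3}\to0$, then*

$$\sqrt{nh}\,(\tilde L_n-L_0)\xrightarrow{w}N\big(0,(3\pi-\tfrac{32}5)L_0\big).$$

*The convergence rate.* In Corollary 1 the factor $\sqrt{nh}$ can come arbitrarily close to $n^{2/7}$, compared with $n^{1/4}$ in [3]. The informal optimality argument in [3] concerns estimators of $L(\varepsilon)$ for a single $\varepsilon$. Our proof uses (1) at all scales simultaneously.

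*Other sampling designs.* In the sequential design M1′ of [3], the first $n$ draws form a sample of our type, so Theorem 2 applies. For the sets used in Theorem 3, $n$ outer points and $m\le n$ inner points can be extracted from $Cn$ labelled points with probability tending to one. The lower bound therefore also covers the designs of [3] with $m\le n$.

*Statistical use.* Corollary 1 gives confidence intervals after $L_0$ is replaced by $\tilde L_n$ in the variance. The area is estimated at rate $n^{-1/2}$ by the mean label. Hence the contour index $L_0/\mu(G)^{1/2}$ is estimated with error $O_P(n^{-\gamma})$ when $\mu(G)>0$.

*Scope.* The estimator $\hat L_n$ depends on $s$ but not on $M$, and we prove no limit law for it. We make no claim for $d\ge3$ or without (A3).

## 4. Proofs

We write $a\lesssim b$ when $a\le Cb$ with $C$ depending only on $s$ and $M$. The discs $B_z$ at a given scale have bounded overlap. Let $F$ be the closure of $\mathbb R^2\setminus G$, and let $F_0=F\cap[0,1]^2$. By (A3), $F_0$ has at most $M$ components. By (A2), $\mu(\Gamma)=0$ and

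$$\mu(B(F_0,t))=\mu(F_0)+(4+L_0)t+O(t^{1+s}),\qquad t\le1/M.\tag{5}$$

We shall use the following elementary fact twice.

**(HP)** Let $\ell,\ell'$ be affine functions with unit gradients, and let $\ell(p)=0$. Suppose that $\{\ell\le0\}$ and $\{\ell'\le0\}$ differ within $B(p,r)$ by area at most $\beta r^2$, with $\beta$ below an absolute constant. Then $|\nabla\ell-\nabla\ell'|+|\ell'(p)|/r\lesssim\beta$.

### 4.1. Proof of Theorem 1

We first show that discs of radius $t$ almost fill $G$. It follows that $F$ is locally almost convex and, by induction over scales, locally almost a half-plane. A second use of (A2) converts this into control of the normal.

Let $W_t$ be the set of points of $G$ that lie in no closed disc of radius $t$ contained in $G$. Part (a) of the next lemma is classical [17].

**Lemma 1.** (a) *Let $K$ be a compact region with at most $M$ components, bounded by finitely many disjoint piecewise smooth Jordan curves. Then*

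$$\mu(B(K,t))\le\mu(K)+t\mathcal H(\partial K)+\pi Mt^2 .$$

(b) *For all $t>0$, $\mu(W_t)\lesssim t^{1+s}$.*

*Proof.* Let $X$ be a finite set, $U_t=B(X,t)$ and $a(t)=\mu(U_t)$. The derivative $a'(t)$ is the length of $\partial U_t$ and is continuous. Except for finitely many $t$, this boundary consists of disjoint closed chains of circular arcs, with exactly two circles meeting at each corner $c$. Let $2\theta_c\in(0,\pi)$ be the angle that their centres subtend at $c$.

The arcs have total angle $a'/t$. As $t$ grows, each of the two arcs ending at $c$ loses angle at rate $t^{-1}\tan\theta_c$. Together with the Gauss–Bonnet formula, this gives

$$\frac{a'}t-2\sum_c\theta_c=2\pi\chi,\qquad a''=2\pi\chi-2\sum_c(\tan\theta_c-\theta_c),\tag{6}$$

where $\chi$ is the Euler characteristic of $U_t$. So $a(t)-\pi Mt^2$ is concave on any interval on which $U_t$ has at most $M$ components. Taking $X$ increasingly dense in $K$ shows that $\mu(B(K,t))-\pi Mt^2$ is concave. Its right derivative at $0$ is $\mathcal H(\partial K)$, which proves (a).

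Let $Y_t(X)$ be the set of points lying in no closed disc of radius $t$ whose interior misses $X$. It is contained in $U_t$ and increases with $t$.

For $c\in\partial U_t$, let $S_c$ be the convex hull of $c$ and its nearest points in $X$. Then $S_c\subset U_t\cap B(c,t)$, so $S_c$ misses $Y_t(X)$. The sets $S_c$ form one sector for each arc and one triangle for each corner. These pieces overlap only in null sets. Indeed, for $c\ne c'$ the affine function $|x-c|^2-|x-c'|^2$ is negative at $c$ and nonpositive at the nearest points of $c$, with the opposite signs for $c'$. Therefore

$$\mu(Y_t(X))\le a-\tfrac12ta'-t^2\sum_c\sin\theta_c\cos\theta_c .$$

Since $\theta-\sin\theta\cos\theta\le2(\tan\theta-\theta)$, equations (6) yield

$$\mu(Y_t(X))\le a-ta'-t^2a''+3\pi\chi t^2.\tag{7}$$

It suffices to prove (b) for small $t$. Let $X\subset F_0$ be $t^2$-dense in $F_0$. The function

$$g(v)=a(v)-\mu(F_0)-(4+L_0)v-\pi Mv^2$$

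is concave on $[t/2,3t]$, and $|g|\lesssim t^{1+s}$ there by (5). Hence $|g'|\lesssim t^s$ on $[t,2t]$, and $-g''(v)\lesssim t^{s-1}$ for some nonexceptional $v\in(t,2t)$. Applying (7) at $v$ gives

$$\mu(Y_t(X))\le\mu(F_0)+Ct^{1+s}.$$

Now let $X$ run through a sequence that becomes dense in $F_0$. A point that lies outside $Y_t(X)$ infinitely often belongs to a closed disc of radius $t$ whose interior misses $F_0$. This is impossible for points of $W_t$ and for interior points of $G^c$. Fatou's lemma gives $\mu(W_t)+\mu(G^c)\le\mu(F_0)+Ct^{1+s}$, which is (b). ∎

For $z\in r\mathbb Z^2$ define

$$\beta_z=r^{-2}\min\big\{\mu(B_z\cap\Pi\setminus F):\ \Pi\text{ a closed half-plane containing }F\cap B_z\big\}.$$

Half-planes that contain or miss $B_z$ are allowed. Let $\Pi_z=\{\ell_z\le0\}$ attain the minimum, where $\ell_z$ is affine with unit gradient $e_z$.

**Lemma 2.** *For small $r$, $\sum_z\beta_z^2\lesssim r^{2\alpha-1}$ and $\sum_z\beta_z\lesssim r^{\alpha-1}$.*

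*Proof. Step 1: near convexity.* Let $C_z$ be the convex hull of $F\cap B_z$, and let $d_z=r^{-2}\mu(C_z\setminus F)$. We claim that, for all $t>0$,

$$r^2d_z\le\mu(W_t\cap B_z)+Cr^3/t.\tag{8}$$

This is trivial for $t<16r$. Otherwise, any $x\in C_z\setminus(F\cup W_t)$ lies in a disc $B(c,t)\subset G$. Every $y\in F\cap B_z$ satisfies $|y-c|\ge t\ge|x-c|$. Hence $2(y-x)\cdot(c-x)\le64r^2$ and $|c-x|\ge t/2$. So $x$ is within $64r^2/t$ of $\partial C_z$, a convex curve of length at most $8\pi r$. This proves (8).

Take $t=2Cr/\theta$ in (8). Lemma 1 gives

$$\#\{z:d_z>\theta\}\lesssim r^{s-1}\theta^{-2-s}.$$

Summing over dyadic $\theta\ge r^\alpha$, we obtain $\sum_{d_z>r^\alpha}d_z^2\lesssim r^{s(1-\alpha)-1}=r^{2\alpha-1}$.

Next take $t=r^{1-\alpha}$, so that

$$t^s=r^{2\alpha},\qquad t^{1+s}=r^{1+\alpha}.\tag{9}$$

Call $z$ active if $B_z$ meets both $F$ and $G\setminus W_t$. In that case $G\cap B(z,6r)$ contains a disc of radius $r$ whose points are all within $10r$ of $F$. By (A2), there are $O(1/r)$ active points.

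For inactive $z$, both $d_z$ and $\beta_z$ are at most $r^{-2}\mu(W_t\cap B_z)$, and these bounds sum to $O(r^{\alpha-1})$. Using (8) for active $z$, we get $\sum d_z\lesssim r^{\alpha-1}$. Combining this with the bound for $d_z>r^\alpha$ gives

$$\sum_zd_z^2\lesssim r^{2\alpha-1}.\tag{10}$$

The same count shows, by the Cauchy–Schwarz inequality, that the second assertion of the lemma follows from the first.

*Step 2: induction over scales.* Let $\rho=r/K$, with $K$ large. Assign each $w\in\rho\mathbb Z^2$ to a nearest $z\in r\mathbb Z^2$, and write $\beta'_w$ for its flatness number at scale $\rho$. We claim that

$$\sum_{w\text{ assigned to }z}(\beta'_w)^2\le C_1\beta_z^2+CK^6d_z^2,\tag{11}$$

with $C_1$ independent of $K$.

If $F$ misses $B(z,2r)$, the left side vanishes. Otherwise (A1) gives $\mu(C_z)\gtrsim r^2$, so $C_z$ contains a disc of radius comparable to $r$. Radial projection from the centre of that disc shows that any two points $p,p'\in\partial C_z$ are joined by a boundary arc of length at most $\lambda|p-p'|$, where $\lambda=\lambda(M)$.

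Let $q=B(w,4\rho)$. If $q$ misses $\partial C_z$, then $\beta'_w\le K^2d_z$, and we put $\kappa_w=0$. Otherwise choose $p\in q\cap\partial C_z$ and a supporting half-plane $\Pi\supset C_z$ at $p$, with outer normal $m$. Let $\kappa_w$ be the total turning of the closed boundary arc of length $16\lambda\rho$ centred at $p$.

Let $x\in q\cap\Pi\setminus C_z$ have nearest point $p'$ in $C_z$, and put $m'=(x-p')/|x-p'|$. Then $|p'-p|\le8\rho$ and

$$\operatorname{dist}(x,C_z)=m'\cdot(x-p')\le m'\cdot(x-p)\le(m'-m)\cdot(x-p)\le8\rho\kappa_w .$$

The level curves of this distance are convex, so each has length at most $8\pi\rho$ within $q$. Hence $\mu(q\cap\Pi\setminus C_z)\lesssim\rho^2\kappa_w$, and

$$\beta'_w\le C\kappa_w+K^2d_z .$$

The arcs just used have bounded overlap, and they lie in $B(z,3r)$ when $K$ is large. Suppose that an outer normal $m$ at a point $p\in\partial C_z\cap B(z,3r)$ makes an angle $\vartheta$ with $e_z$. The sector

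$$\{x\in B(p,r):m\cdot(x-p)>0\ge e_z\cdot(x-p)\}$$

has area $\vartheta r^2/2$ and lies in $B_z\cap\Pi_z\setminus F$. Thus $\vartheta\le2\beta_z$. It follows that $\sum_w\kappa_w\lesssim\beta_z$, which proves (11).

Put $S(r)=r^{1-2\alpha}\sum_z\beta_z^2$. By (10) and (11),

$$S(r/K)\le C_1K^{2\alpha-1}S(r)+C(K).$$

Since $2\alpha<1$, we can fix $K$ with $C_1K^{2\alpha-1}\le1/2$. The function $S$ is bounded on compact subintervals of $(0,1]$, uniformly in $G$. Iteration shows that it is bounded near $0$. ∎

We now prove the theorem. Let $r$ be small and set

$$f=\sum_z\varphi_z\ell_z,\qquad\xi=\sum_z\varphi_ze_z .$$

Then $f\le0$ on $F$, $|\xi|\le1$ and $|\operatorname{div}\xi|\lesssim1/r$. On each lattice cell, $f$ is a polynomial of degree at most three.

Choose $\eta\in(0,r)$ such that $\mu\{0<f\le\eta\}\le r^2$ and such that $\tilde G=\{f>\eta\}\subset G$ is bounded by finitely many disjoint piecewise smooth Jordan curves. Their length in each cell is $O(r)$, by Crofton's formula. Let $\tilde\nu=\nabla f/|\nabla f|$ be their inner normal.

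For a cell $Q$, let $\beta_Q$ be the sum of $\beta_z$ over its four corners. A point of $Q$ with $f\le0$ lies in one of the four half-planes. So the set $D_Q=Q\cap G\cap\{f\le0\}$ has area at most $r^2\beta_Q$, and Lemma 2 gives $\mu(G\setminus\tilde G)\lesssim r^{1+\alpha}$.

Apply Lemma 1(a), with $t=r^{1-\alpha}$, to the union of those components of $[0,1]^2\setminus\tilde G$ that meet $F_0$. Comparison with (5), using (9), gives

$$L_0\le\mathcal H(\partial\tilde G)+Cr^{2\alpha}.\tag{12}$$

We next show that every cell satisfies

$$\int_{\partial\tilde G\cap Q}(1-\xi\cdot\tilde\nu)\,d\mathcal H+\int_{D_Q}|\operatorname{div}\xi|\lesssim r\beta_Q^2+r^{-1}\mu(W_r\cap Q).\tag{13}$$

This is trivial if $\beta_Q$ exceeds a small absolute constant, so suppose that it does not. The set $B(Q,2r)$ lies in all four discs $B_z$. Within it, any two of the four half-planes differ by area at most $r^2\beta_Q$.

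Suppose that one of the lines $\partial\Pi_z$ meets $B(Q,r)$. By (HP), $|e_{z'}-e_z|\lesssim\beta_Q$ and $|\ell_{z'}-\ell_z|\lesssim r\beta_Q$ on $Q$, for every corner $z'$. Hence $|\nabla f-e_z|\lesssim\beta_Q$ and $|\operatorname{div}\xi|\lesssim\beta_Q/r$ on $Q$. Also

$$1-\xi\cdot\tilde\nu=\tfrac12\sum_{z'}\varphi_{z'}|e_{z'}-\tilde\nu|^2\lesssim\beta_Q^2,$$

and (13) follows.

If none of the lines meets $B(Q,r)$, then the four half-planes all contain this set or all miss it. So $|f|\ge r$ on $Q$, and $\partial\tilde G$ misses $Q$. A point $x\in D_Q\setminus W_r$ would give a disc of radius $r/2$ in $G\cap B(x,r)\subset\Pi_z\cap B_z$, forcing $\beta_z\ge\pi/4$. Thus $D_Q\subset W_r$, and (13) holds again.

Sum (13) over the cells and apply the divergence theorem to $\tilde G$. Lemmas 1 and 2, inequality (12) and the relation $s\ge2\alpha$ yield

$$L_0\le-\int_G\operatorname{div}\xi+Cr^{2\alpha}.\tag{14}$$

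The functions $\min(\operatorname{dist}(\cdot,F)/\varepsilon,1)$ tend to $u$ in $L^1$ and have total variation $L(\varepsilon)$. So $G$ has finite perimeter, at most $L_0$. Since $-\int_G\operatorname{div}\xi=\int_{\partial^*G}\xi\cdot\nu\,d\mathcal H$, letting $r\to0$ in (14) shows that the perimeter equals $L_0$. Then (14) reads

$$\sum_z\int_{\partial^*G}\varphi_z(1-e_z\cdot\nu)\,d\mathcal H\lesssim r^{2\alpha}.$$

Apply this at scale $16r$. On each disc of radius $4r$, one of the functions $\varphi_{z'}$ of scale $16r$ is at least $1/16$. Hence $\sum T_z\lesssim r^{2\alpha}$ for small $r$. For the remaining $r$ the bound is trivial. Sharpness is shown after Lemma 5. ∎

### 4.2. Proof of Theorem 2

Let $P_h=\iint k_h(y-x)|u(y)-u(x)|\,dx\,dy$.

**Lemma 3.** *Let $h\le r$, and define $w_z$ by (3) at scale $r$, with arbitrary unit vectors $\hat e_z$. Put*

$$I=\sum_z\int\psi_zu,\qquad J=4\sum_z\iint w_z(x,y)u(x)(1-u(y))\,dx\,dy,$$

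$$\mathcal E=\sum_z\int_{\partial^*G\cap B(z,2r)}(1-\hat e_z\cdot\nu)\,d\mathcal H .$$

*Then $P_h=I+J$ and $0\le J\le\mathcal E$. Moreover, $0\le L_0-P_h\lesssim h^{2\alpha}$.*

*Proof.* The identity follows from $|a|=a+2a_-$ and symmetry in $x$ and $y$. The standard bound $\int|u(x+v)-u(x)|\,dx\le\int_{\partial^*G}|v\cdot\nu|\,d\mathcal H$ gives $P_h\le L_0$.

Let $\varphi_z^v(p)=\int_{-1/2}^{1/2}\varphi_z(p+\tau v)\,d\tau$. For $|v|\le h$ these functions are even in $v$, sum to one, and vanish outside $B(z,2r)$. By the Gauss–Green formula,

$$I=2\sum_z\int_{\hat e_z\cdot v>0}k_h(v)\int_{\partial^*G}\varphi_z^v\;v\cdot\nu\,d\mathcal H\,dv .$$

Write $v\cdot\nu=|v\cdot\nu|-2(v\cdot\nu)_-$. The first part contributes exactly $L_0$. Since

$$\int_{e\cdot v>0}k_h(v)(v\cdot\nu)_-\,dv=\tfrac14(1-e\cdot\nu),$$

we get $I\ge L_0-\mathcal E$. Hence $J\le\mathcal E$ and $L_0-P_h\le\mathcal E$. For the last assertion take $r=h$ and the directions that attain $T_z$, and apply Theorem 1. ∎

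From now on $r=R$, so that $1/(nR^2)=R^\alpha$. For large $n$, every $z$ for which $B(z,2R)$ meets $G$ is used in (4).

**Lemma 4.** *For the estimated half-planes,*

$$\mathrm E\,\mathcal E\lesssim R^{2\alpha},\qquad \mathrm E\sum_z\mu\big((\hat\Pi_z\triangle F)\cap B(z,2R)\big)\lesssim R^{1+\alpha}.$$

*Proof.* Fix $z$, and call its terms in these two sums $\mathcal E_z$ and $V_z$. Let $m(\rho)=\mathcal H(\partial^*G\cap B(z,\rho R))$. Let $v(\rho)$ be the smaller of the areas of $G$ and $F$ in $B(z,\rho R)$. A Lipschitz cutoff $0\le\zeta\le1$ supported in $B_z$ satisfies

$$\int_{\partial^*G}\zeta\,d\mathcal H\le T_z+\Big|\int_{\partial^*G}\zeta\nu\,d\mathcal H\Big|,\qquad\int_{\partial^*G}\zeta\nu\,d\mathcal H=-\int_G\nabla\zeta=\int_F\nabla\zeta .\tag{15}$$

Thus $m(\rho)\lesssim T_z+v(\rho+\frac12)/R$ for $\rho\le3$. In particular, we always have $\mathcal E_z\le2m(2)\lesssim T_z+R$ and $V_z\lesssim R^2$.

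Fix a small absolute constant $\epsilon$. If $\beta_z\ge\epsilon^2/8$, these bounds give

$$\mathcal E_z\lesssim T_z+R\beta_z^2,\qquad V_z\lesssim R^2\beta_z.\tag{16}$$

Assume now that $\beta_z<\epsilon^2/8$. Call a point of the first half that lies outside $G$ an outer point. Let $\Omega$ be the event that every disc of radius $\epsilon R$ in $\Pi_z\cap B_z$ contains an outer point. Each such disc contains a square from a fixed grid of side $\epsilon R/2$, and at least half of that square lies in $F$. So $\mathrm P(\Omega^c)\lesssim e^{-cnR^2}$. This is negligible even after summation over $z$, and we work on $\Omega$.

*Case 1: $\partial\Pi_z$ misses $B(z,3R)$.* Then $v(3)\le R^2\beta_z$, so $m(5/2)\lesssim T_z+R\beta_z$. The relative isoperimetric inequality gives

$$v(5/2)\lesssim\min\{R^2,m(5/2)^2\}\lesssim RT_z+R^2\beta_z^2 .$$

Hence $m(2)\lesssim T_z+R\beta_z^2$. If $\Pi_z$ misses $B(z,3R)$, so do $F$ and $\hat\Pi_z$, the latter by its minimality. If $\Pi_z\supset B(z,3R)$, then $\hat\Pi_z\supset B(z,2R)$ on $\Omega$. So (16) holds in this case too.

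*Case 2: $\partial\Pi_z$ meets $B(z,3R)$.* Then $B_z$ meets $F$, and $B_z\setminus\Pi_z$ is a subset of $G$ of area $\gtrsim R^2$. By (A2), this case occurs for $O(1/R)$ values of $z$.

Take $\zeta=1$ on $B(z,7R/2)$ in (15). Comparing $F$ with $\Pi_z$, we find that $N=\int\zeta\nu\,d\mathcal H$ equals $\Lambda e_z+O(R\beta_z)$, with $\Lambda\gtrsim R$. Therefore

$$\int\zeta(1-e_z\cdot\nu)\,d\mathcal H\le T_z+|N|-e_z\cdot N\lesssim T_z+R\beta_z^2 .$$

Choose coordinates in which $\Pi_z=\{x_2\le0\}$ and $z=(0,z_2)$, with $|z_2|\le3R$. Write $\hat e_z=(\sin\vartheta,\cos\vartheta)$ and $Y=R|\vartheta|+|\hat c_z+z_2|$. Then $Y\lesssim R$ and

$$\mathcal E_z\lesssim T_z+R\beta_z^2+Y^2/R,\qquad V_z\lesssim R^2\beta_z+RY.\tag{17}$$

By minimality, $\hat c_z\le-z_2$, so $\hat\Pi_z$ has no more area in $B_z$ than $\Pi_z$ has. On $\Omega$, the convex set $B_z\cap\Pi_z\setminus\hat\Pi_z$ has inradius at most $\epsilon R$, and hence area $O(\epsilon R^2)$. By (HP), $|\vartheta|\le1/10$ if $\epsilon$ is small.

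For $2R\beta_z\le y\le R/4$, consider the rectangles $[R,2R]\times[-y,0]$ and $[-2R,-R]\times[-y,0]$. They lie in $B_z$, and at least half of each lies in $F$. With probability at least $1-2e^{-cnRy}$ both contain an outer point. In that event

$$R|\sin\vartheta|-y-z_2\cos\vartheta\le\hat c_z\le-z_2,$$

which gives $|\vartheta|\le2y/R$ and $Y\lesssim y$. Integrating this tail bound,

$$\mathrm E[Y^2;\Omega]\lesssim R^2\beta_z^2+(nR)^{-2}=R^2(\beta_z^2+R^{2\alpha}).$$

It remains to sum (16) and (17), using Theorem 1 and Lemma 2. ∎

By Lemma 3, the conditional mean of $\hat L_n$ given the first half is $I+J=P_h$. Its squared bias is therefore $O(h^{4\alpha})$.

We have $|\psi_z|\lesssim1/R$, and $\psi_z$ vanishes outside $B(z,2R)$. So the first sum in (4) has conditional variance $\lesssim(nR^2)^{-1}\sum V_z$.

The last term in (4) is a $U$-statistic with mean $J$. Its kernel is nonnegative, is at most $Ch^{-3}$, and has integral at most $C/h$ in either variable. Its conditional variance is thus $\lesssim J\big((nh)^{-1}+n^{-2}h^{-3}\big)$. Lemmas 3 and 4 give

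$$\mathrm E(\hat L_n-L_0)^2\lesssim h^{4\alpha}+R^{1+2\alpha}+\frac{R^{2\alpha}}{n^2h^3}(1+nh^2).$$

By (2), $R^{2\alpha}/(n^2h^3)=h^{4\alpha}$. The inequality $nh^2\le1$ amounts to $3\alpha+4\alpha^2\le2$, and $R^{1+2\alpha}\le h^{4\alpha}$ amounts to $6\alpha+8\alpha^2\le3$. Both hold for $\alpha\le1/3$. ∎

### 4.3. Proof of Theorem 3

We hide oscillations of wavelength of order $h$ in a boundary that is random at scale $R$.

Fix a smooth convex body in $(1/8,7/8)^2$ that contains $[1/4,3/4]\times[1/4,1/2]$ and has the top side of this rectangle on its boundary. For a smooth $f$ supported in $[1/3,2/3]$, let $G_f$ be obtained by replacing that side with the graph of $1/2+f$.

**Lemma 5.** *Suppose that $|f'|\le1/100$ and $|f'(x)-f'(x')|\le C_0|x-x'|^\alpha$. Then $G_f\in\mathcal G_s(M)$ for some $M=M(s,C_0)$, and $L_0$ is the length of $\partial G_f$.*

*Proof.* Only (A2) needs an argument. For small $\varepsilon$, let $f_r$ be a mollification of $f$ at scale $r=C\varepsilon^{1/(1-\alpha)}$, with $C$ so large that $|f_r''|\le1/(4\varepsilon)$. A disc of radius $2\varepsilon$ rolls freely inside $G_{f_r}$. Its inner strip of width $t\le2\varepsilon$ therefore has area $t\mathcal H(\partial G_{f_r})-\pi t^2$.

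The sets $G_f$ and $G_{f_r}$ have equal areas, and their complements are within Hausdorff distance $O(r^{1+\alpha})=O(\varepsilon^{1+s})$. Hence $L(\varepsilon)=\mathcal H(\partial G_{f_r})+O(\varepsilon^s)$ for $G_f$.

With $\Phi(y)=\sqrt{1+y^2}$, the two boundary lengths differ by $\int\big[(\Phi(f'))_r-\Phi(f_r')\big]$. Taylor expansion about $f_r'$ shows that this is $O(r^{2\alpha})=O(\varepsilon^s)$. ∎

In particular, we may take $f(x)=r^{1+\alpha}\sin(x/r)$ times a fixed cutoff. For this set $\sum T_z\gtrsim r^{2\alpha}$ at scale $r$, which proves the sharpness assertion of Theorem 1.

The next lemma shows that a perturbation with a random sign has only a second-order effect on the labels. Write $d_H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$ for the squared Hellinger distance.

**Lemma 6.** *Let $\omega$ be uniform on $(-1,1)^4$. Consider finitely many forms $D_i=v_i\cdot\omega+\tau b_i+c_i$, with $v_i\ne0$, among which are the eight forms $1\pm\omega_l$. Let $p_\tau$ be the law of their signs, and put*

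$$Q_\tau=\min_{\Delta\in\mathbb R^4}\sum_i\frac{(v_i\cdot\Delta+b_i)^2}{D_i^2}.$$

*Then, with an absolute constant $C$,*

$$d_H^2\big(p_0,\tfrac12(p_1+p_{-1})\big)\le C\sum_{\tau\in\{-1,0,1\}}\mathrm E\,Q_\tau^2 .$$

*Proof.* For fixed $\tau$ and a fixed sign vector, the admissible $\omega$ form a bounded open convex cell. On a nonempty cell, $\sum\log|D_i|$ is strictly concave and tends to $-\infty$ at the boundary. Its gradient $\Psi=\sum v_i/D_i$ is therefore a diffeomorphism onto $\mathbb R^4$.

Let $A$ be the matrix with rows $v_i/D_i$. The signs and $\Psi$ have joint density $q_\tau=1/(16\det A^{\mathsf T}A)$, taken to be $0$ for empty cells. Observing $\Psi$ can only increase the Hellinger distance, so it suffices to compare these densities.

Fix the signs and the value of $\Psi$, and let $\omega$ vary with $\tau$. Put $\varrho_i=\dot D_i/D_i$ and $\varrho^2=(\varrho_i^2)_i$. Then $\varrho=A\dot\omega+(b_i/D_i)_i$, and constancy of $\Psi$ gives $A^{\mathsf T}\varrho=0$. Hence $|\varrho|^2=Q_\tau$. Differentiating again,

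$$\dot\varrho=A\ddot\omega-\varrho^2,\qquad A^{\mathsf T}\dot\varrho=A^{\mathsf T}\varrho^2 .$$

So $\dot\varrho$ and $\varrho^2$ have equal projections on the column space of $A$, and opposite projections on its orthogonal complement. Thus $|\dot\varrho|\le|\varrho|^2$.

If $Q_0\le1/4$, the trajectory consequently exists for $|\tau|\le1$. It satisfies $|\varrho(\tau)|\le2Q_0^{1/2}$ and

$$\log\big(D_i(\tau)/D_i(0)\big)=\tau\varrho_i(0)+O(Q_0).$$

By the Cauchy–Binet formula, $\det A^{\mathsf T}A$ is a nonnegative combination of products of four factors $D_i^{-2}$. Hence $q_\tau/q_0=1+\tau g+O(Q_0)$, with $g$ independent of $\tau$. For $\bar q=(q_1+q_{-1})/2$ we obtain

$$(\sqrt{\bar q}-\sqrt{q_0})^2\le Cq_0Q_0^2\qquad\text{on }\{q_0>0,\ Q_0\le1/4\}.$$

The complement of this set has $q_0$-mass $\mathrm P(Q_0>1/4)$. Running the trajectory from $\tau=\pm1$ shows that its $q_{\pm1}$-mass is at most $\mathrm P(Q_{\pm1}>1/16)$. Markov's inequality completes the proof. ∎

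We now define two priors. With $R$ and $h$ as in (2), and a small $c_0\in(0,1)$, let

$$\eta=h/R,\qquad a=c_0\eta^{1+\alpha},\qquad b(x)=a\sin(x/\eta)\quad(0\le x\le1).$$

Note that $a^4/\eta=c_0^4R$. Fix a nonzero smooth function $0\le\zeta\le1$ with compact support in $(0,1)$. Let $P_\omega$ be the cubic polynomial with values $\omega_1,\dots,\omega_4$ at the nodes $2,3,4,5$.

Place $\lfloor1/(3R)\rfloor$ adjacent intervals $[t_j,t_j+R]$ in $[1/3,2/3]$, and set

$$f(t_j+Rx)=R^{1+\alpha}\zeta(x)\big(P_{\omega^{(j)}}(x)+\tau_jb(x)\big),\qquad0\le x\le1,$$

with $f=0$ elsewhere. The $\omega^{(j)}$ are independent and uniform on $(-1,1)^4$. Under the first prior every $\tau_j$ is $0$. Under the second, the $\tau_j$ are independent random signs. For large $n$, Lemma 5 puts all these sets in $\mathcal G_s(M_0)$.

*Separation of the lengths.* The function $\Phi$ is uniformly convex on $[-1,1]$. Averaging over the signs therefore increases the mean length by at least a constant times

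$$R^{2\alpha}\int_0^1\big((\zeta b)'\big)^2\gtrsim c_0^2h^{2\alpha}.$$

Under either prior the intervals contribute independently, each with length $R+O(R^{1+2\alpha})$. The variance of the length is thus $O(R^{1+4\alpha})=o(h^{4\alpha})$.

*Closeness of the observations.* Let $Y_0$ be an absolute bound for $|P_\omega|+1$ on $[0,1]$. The only labels affected by the $j$th interval belong to sample points of the form

$$\big(t_j+Rx_i,\ \tfrac12+R^{1+\alpha}\zeta(x_i)y_i\big),\qquad\zeta(x_i)>0,\quad|y_i|\le Y_0 .$$

Their number is binomial with bounded mean. Given this number, the $x_i$ have a bounded density, the $y_i$ are uniform, and all are independent. The labels are the signs of $D_i=P_\omega(x_i)+\tau b(x_i)-y_i$. We apply Lemma 6 to these forms, together with the forms $1\pm\omega_l$.

**Lemma 7.** *For $|\tau|\le1$, the mean of $Q_\tau^2$ over $\omega$ and the sample points is $O(a^4/\eta)$.*

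*Proof.* Add the four nodes to the list of abscissae, with $b=0$ and $D=1-|\omega_l|$ at the $l$th node. Condition on the list, and let $k$ be its length. Any five or fewer of the $|D_i|$ then have a bounded joint density. The divided differences of $b$ satisfy

$$|b[x,x']|\le\frac{2a}{\max(|x-x'|,\eta)}.$$

If $Q_\tau>q$, then for every polynomial $P$ of degree at most three there is an index $i$ with

$$|D_i|<|b(x_i)-P(x_i)|\sqrt{2k/q}.$$

Start with $P=0$, and successively take for $P$ the interpolant of lowest degree of $b$ at the abscissae already found. This produces five distinct indices, which we call $1,\dots,5$.

Let $d$ be the diameter of $\{x_1,x_2,x_3\}$, and let $g$ be the larger of $\eta$ and the smallest gap in this set. Then $|b[x_1,x_2,x_3]|\le4a/(gd)$. By Newton's interpolation formula, the five residuals are bounded by

$$r_1=a,\quad r_2=2a,\quad r_3=\frac{4ad}g,\quad r_4=\frac{Ca}{gd},\quad r_5=\frac{Cr_4}{\prod_{i\le3}|x_4-x_i|}\ge r_4 .$$

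For a given ordered quintuple, the probability of the five inequalities is at most a constant times

$$\min_{j\in\{3,4,5\}}\ r_1\cdots r_j\,(k/q)^{j/2}.$$

Multiply by $2q$ and integrate. Use $j=3$ for $q\le kr_4^2$, $j=5$ for $q\ge kr_5^2$, and $j=4$ in between. The result is

$$\lesssim k^2r_1r_2r_3r_4\Big(1+\log\frac{r_5}{r_4}\Big)\lesssim\frac{k^2a^4}{g^2}\Big(1+\sum_{i\le3}\big|\log|x_4-x_i|\big|\Big).$$

Each node is at distance at least $1$ from all other abscissae. Averaging over $x_4$ therefore removes the logarithms, and $\mathrm E\,g^{-2}\lesssim1/\eta$. There are at most $k^5$ quintuples, and $\mathrm E\,k^7\lesssim1$. ∎

The sample locations have the same law under both priors. Given the locations, the labels belonging to different intervals are independent. By Lemmas 6 and 7, the squared Hellinger distance between the two laws of the data is $O(R^{-1}a^4/\eta)=O(c_0^4)$. Fix $c_0$ so that their total variation distance is at most $1/4$.

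The two error probabilities of any test between the priors then sum to at least $3/4$. We conclude by the method of two fuzzy hypotheses [18]: compare $L_n^*$ with the midpoint of the two mean lengths. Under one of the priors, $|L_n^*-L_0|\ge ch^{2\alpha}$ with probability at least $3/8-o(1)$. ∎

### 4.4. Proof of Corollary 1

For small $h$, $\mathrm E\tilde L_n=P_h$, and $\sqrt{nh}\,(L_0-P_h)\to0$ by Lemma 3. The degenerate part of the $U$-statistic has variance $O(n^{-2}h^{-3})=o(1/(nh))$. Its linear part is $2n^{-1}\sum_i(g(Z_i)-P_h)$, where

$$g(x)=\int k_h(y-x)|u(y)-u(x)|\,dy\lesssim1/h .$$

By the Lindeberg theorem, it suffices to show that $4h\int g^2\to(3\pi-32/5)L_0$.

Let $A(y)$ be the average of $hg^2$ over $B(y,h)$, and let $m(y)=\mathcal H(\partial^*G\cap B(y,2h))$. Since $hg^2\lesssim g$, the Poincaré inequality gives $A\lesssim h^{-2}m$. By Fubini's theorem,

$$h\int g^2=\int_{\partial^*G}\int_{B(p,2h)}\frac{A(y)}{m(y)}\,dy\,d\mathcal H(p).$$

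The inner integral is bounded. De Giorgi's theorem [1] states that the dilations of $G$ about any $p\in\partial^*G$ converge locally in $L^1$ to a half-plane, with convergence of the perimeter measures. So the inner integral tends to its value for a half-plane, which is

$$\frac98\int_0^1\big(\arccos t-t\sqrt{1-t^2}\big)^2dt=\frac98\Big(\frac{2\pi}3-\frac{64}{45}\Big)=\frac14\Big(3\pi-\frac{32}5\Big).$$

Dominated convergence completes the proof. ∎
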